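\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sF}{\mathsf{F}}

\title{Sequential Markov Chain Monte Carlo with Optimal Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Markov chain Monte Carlo (SMCMC) updates an ensemble of posterior
draws as data arrive, but outside conjugate models its kernels read the entire
past. We determine how much of the past is needed. For probit regression with
$d$ Gaussian covariates and $n$ observations, the fewest bits of memory with
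which a one-pass algorithm can return $L\le n$ independent posterior draws, to
high accuracy in total variation, is
$\min\{nd,\ d+d^{5/2}\sqrt{L/n}+d^3L/n\}$ up to logarithmic factors. A single
draw therefore takes less memory than a covariance matrix, and a moderate
ensemble takes only $\sqrt L$ times as much. The upper bound is attained by a
forgetting version of SMCMC, which applies to a class of smooth regression
models and has error smaller than any power of $1/n$. The lower bound holds for
all algorithms.
\end{abstract}

\section{Introduction}
Bayes' rule allows an observation to be thrown away once it has been absorbed
into the posterior. Outside conjugate families an algorithm cannot follow this
recipe literally, because the posterior has no short description. Suppose that
$Y_1,\ldots,Y_n$ arrive one at a time, that $\pi_n$ is the resulting posterior
for a $d$-dimensional parameter, and that an algorithm carries $m$ bits from
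each observation to the next. At time $n$ it must return an ensemble
$\Theta=(\theta^1,\ldots,\theta^L)$ whose law given the data is within
$\epsilon$ of $\pi_n^{\otimes L}$ in total variation. How large must $m$ be?

The question comes from the SMCMC algorithm of Yang and Dunson \cite{YD}, which
runs $L$ chains whose target changes with each observation. Their guarantees
concern the law of the draws, averaged over the randomness of the algorithm, and
we use the same criterion. In non-conjugate problems, such as their probit
example, every transition revisits all the data. They close by suggesting
algorithms that forget most of the data and still have controlled error.

One line of work reduces the time per observation and keeps the data. This
includes resample-move particle methods \cite{Chopin}, random walks that track
log-concave targets \cite{NR}, and the sampler of \cite{LMV}, which uses a
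polylogarithmic number of gradients per step. Exact subsampling methods
\cite{MA,ZD,Cornish,PNS} read few observations per iteration, but select them
from the stored data set. Limits on their speed are studied in \cite{JPS}.

A second line of work replaces the data by a summary, such as a variational
approximation \cite{Broderick}, a coreset \cite{HCB} or polynomial approximate
sufficient statistics \cite{HAB}. Total variation guarantees are demanding in
high dimensions. For logistic regression with Gaussian covariates, \cite{LCC}
proves an error bound of order $(d^3/b)^{1/2}$ for Gaussian updates on batches
of size $b$, which calls for a $d\times d$ matrix and $b\gg d^3$. Memory lower
bounds such as \cite{Raz,SSV} concern estimation of the true parameter. They do
not answer our question, since in the model below about $d$ bits suffice to
estimate at the optimal rate.

We answer the question, up to logarithmic factors, for probit regression with
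standard Gaussian covariates. Let $\Delta=d\sqrt{L/n}$. For $n\gg d$ and
$L\le n$, Theorem \ref{thm:main} shows that the optimal memory is
\begin{equation}\label{eq:law}
\min\Big\{nd,\ \ d+d^{5/2}\sqrt{\frac Ln}+d^3\frac Ln\Big\}
\quad\text{if }\epsilon\ll\Delta,
\qquad\text{and}\qquad d\quad\text{if }\epsilon\gg\Delta .
\end{equation}
A single accurate draw thus needs $d+d^{5/2}/\sqrt n$ bits. This decreases with
the sample size and is less than the $d^2$ numbers in a Laplace approximation.
When $n=d^{3/2}$, for instance, about $d^{3/4}$ stored vectors are enough. Up to
$L=n/d$ the cost grows like $\sqrt L$, so running $L$ separate samplers is
wasteful. For $L=1$ and fixed $\epsilon$, the cost falls abruptly from $d^{3/2}$
to $d$ as $n$ passes $d^2$. Finally, the algorithm that attains \eqref{eq:law}
keeps the $i$th observation with probability roughly proportional to
$1/\max(i,d)$. Unlike a sliding window, it favors the oldest data.

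The algorithm builds on three known devices: the auxiliary variables of Firefly
Monte Carlo \cite{MA}, in the Poisson form of \cite{ZD}; Taylor control variates
\cite{BDH,Cornish,PNS}; and random sign probes of a matrix \cite{Hutch}. The new
points are that one subsample can serve a whole ensemble, and that the resulting
Gibbs sampler mixes so quickly that every subsample it will use can be set aside
in advance. The lower bound shows that posterior draws reveal a noisy copy of
the score of the early observations, evaluated at a point that was not yet known
when they arrived. A short memory cannot reproduce the nonlinear part of this
score.

Section 2 describes the algorithm, and Section 3 proves its convergence under
general conditions and verifies them for probit regression. Section 4 proves the
matching lower bound. Section 5 discusses limitations.

\section{Forgetting sequential Markov chain Monte Carlo}
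We write the log posterior as a quadratic function with a short description plus
many small terms. A random sample of the small terms is kept, and a Gibbs
sampler accounts for those that were dropped.

\subsection{Notation and assumptions}\label{se:not}
Let $Y_i=(x_i,y_i)$ be i.i.d.\ from $P_{\theta_0}$, where $\|\theta_0\|\le1$,
$x_i\in\bbR^d$, and $y_i$ lies in a fixed finite set. Write
$Y^{(t)}=(Y_1,\ldots,Y_t)$ and
$\log P_\theta(y_i|x_i)=\ell(y_i,x_i\cdot\theta)=\ell_i(x_i\cdot\theta)$. The
prior is $N(0,I)$. We use $\|\cdot\|$ for the Euclidean and operator norms,
$\|\cdot\|_F$ for the Frobenius norm and $K(p,q)$ for the Kullback-Leibler
divergence.

A \emph{one-pass sampler with $m$ bits} has states $M_0,\ldots,M_n\in\{0,1\}^m$.
The state $M_t$ is drawn from an arbitrary Markov kernel given
$(t,M_{t-1},Y_t)$, and the output $\Theta$ is drawn from an arbitrary kernel
given $M_n$. Only storage between observations is charged. The \emph{error} of
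the sampler is
\[
\sup_{\|\theta_0\|\le1}E_{\theta_0}\,
\TV\big\{\mathrm{Law}(\Theta|Y^{(n)}),\ \pi_n^{\otimes L}\big\}.
\]

Throughout, $n$ is large, $\Lambda=\log n$, $\Delta=d\sqrt{L/n}$ and
\begin{equation}\label{eq:range}
d\Lambda^{C_*}\le n\le d^{C_0},\qquad 1\le L\le n.
\end{equation}
Here $C_0$ is any fixed large constant and $C_*$ is sufficiently large given
$C_0$. Positive constants $c,C$ depend only on $C_0$ and the response set. We
write $A\lesssim A'$ if $A\le\Lambda^CA'$. A quantity is \emph{negligible} if it
is at most $Ce^{-c\Lambda^2}$. An event holds \emph{with overwhelming
probability} (w.o.p.) if its complement has negligible probability. This
property survives intersections of $n^C$ events.

The algorithm requires the following conditions, uniformly in $\theta_0$.
\begin{enumerate}
\item (Smoothness) $|\ell(y,0)|$, $|\ell'(y,0)|$, $\sup|\ell''|$ and
$\sup|\ell'''|$ are at most $C_0$, and $E\exp\{(x\cdot e)^2/C_0\}\le2$ for all
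unit vectors $e$.
\item (Known information) There is a known symmetric matrix function $\cI$ such
that, for $\|\theta\|\le2$, $\cI(\theta)\succeq I/C_0$ and
$\|E_{\theta_0}\{\ell''(y,x\cdot\theta)xx^T\}+\cI(\theta)\|
\le C_0\|\theta-\theta_0\|$.
\item (Pilot estimator) An estimator $\hat\theta_t$ of norm at most $2$ can be
updated deterministically using $d\Lambda^{C_0}$ bits. W.o.p.,
$\|\hat\theta_t-\theta_0\|\le\Lambda^{C_0}\sqrt{d/t}$ for all $t\le n$ and
$\max_i|x_i\cdot(\hat\theta_n-\theta_0)|\le\Lambda^{C_0}\sqrt{d/n}$.
\item (Posterior contraction) If $\theta\sim\pi_n$, then w.o.p.\
$\|\theta-\theta_0\|$ and $\max_i|x_i\cdot(\theta-\theta_0)|$ are at most
$\Lambda^{C_0}\sqrt{d/n}$.
\end{enumerate}

\subsection{Decomposition of the posterior}
Let $t_0=0$ and $t_j=2^{j-1}d$. Split the data into at most $C\Lambda$ epochs
$I_j=\{i\le n:t_{j-1}<i\le t_j\}$ of sizes $n_j\ge1$. Epoch $j$ has the anchor
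$\vartheta_j=\hat\theta_{t_{j-1}}$, with $\vartheta_1=0$. Define
\[
g_j=\sum_{i\in I_j}\ell_i'(x_i\cdot\vartheta_j)x_i,\qquad
G_j=\sum_{i\in I_j}\ell_i''(x_i\cdot\vartheta_j)x_ix_i^T+n_j\cI(\vartheta_j).
\]
For $i\in I_j$, let $R_i$ be $\ell_i$ minus its second order Taylor polynomial
at $x_i\cdot\vartheta_j$. With $\bar\theta=\hat\theta_n$ and
$u=\theta-\bar\theta$, we have the identity
\begin{align}
\log\pi_n(\theta)&=\text{const}+f(\theta)+\sum_iR_i(x_i\cdot\theta)
+\sum_ju^TG_j(\bar\theta-\vartheta_j+u/2),\label{eq:dec}\\
f(\theta)&=-\frac{\|\theta\|^2}{2}+\sum_j\Big\{g_j\cdot\theta
-\frac{n_j}2(\theta-\vartheta_j)^T\cI(\vartheta_j)(\theta-\vartheta_j)\Big\}.
\nonumber
\end{align}
The Gaussian density $\varphi\propto e^f$ is determined by $C\Lambda$ vectors,
and $-\nabla^2f\succeq\kappa I$ with $\kappa=n/C_0$.

We next make the remaining terms bounded. Fix an odd $C^2$ function $\chi$ with
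$\chi(s)=s$ on $[-1,1]$, $|\chi|\le2$, $0\le\chi'\le1$ and $|\chi''|\le1$, and
let $\chi_b(s)=b\chi(s/b)$. Set
\[
\Gamma=\Lambda^{C_0+2},\qquad\tau=\Gamma\sqrt{d/n},\qquad
\delta_j=\Gamma\sqrt{2d/t_j}\ge\tau,\qquad\gamma_j=t_j\delta_j .
\]
An \emph{item} $a$ is either an index $i\in I_j$ or a pair $(j,\alpha)$ with
$\alpha\in\{-1,1\}^d$. Each item has a function $r_a$ and a nonrandom size
$\eta_a$:
\begin{align*}
r_i(\theta)&=R_i\{x_i\cdot\bar\theta+\chi_\tau(x_i\cdot u)\}
-R_i(x_i\cdot\bar\theta),&\eta_i&=C\tau\delta_j^2,\\
r_{j,\alpha}(\theta)&=\gamma_j\,\chi_\tau(u\cdot G_j\alpha/\gamma_j)\,
\chi_{\delta_j}\{\alpha\cdot(\bar\theta-\vartheta_j+u/2)\},
&\eta_{j,\alpha}&=C\tau t_j\delta_j^2 .
\end{align*}
Let $\nu$ give mass $1$ to each index and mass $2^{-d}$ to each pair. Without
the clipping functions, $\int r_a\,d\nu$ would equal the last two sums in
\eqref{eq:dec} up to a constant. We therefore work with
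\[
\tilde\pi(\theta)\propto\exp\Big\{f(\theta)+\int r_a(\theta)\,\nu(da)\Big\}.
\]
Besides $\bar\theta$ and the anchors, evaluating $r_a$ requires only $Y_i$, or
only the two vectors $\alpha$ and $G_j\alpha$. Two numbers govern the analysis:
\begin{equation}\label{eq:wH}
w=C\Lambda\Gamma^2d\tau\lesssim d^{3/2}/\sqrt n,\qquad
H=C\Lambda\Gamma^2d/\tau\lesssim\sqrt{nd}.
\end{equation}
They will bound the total size and the total curvature of the items.

\subsection{Markov chain construction}
Fix $B\ge1$, an ensemble size $k$ and centers $c=(c_a)$. For
$\Theta=(\theta^1,\ldots,\theta^k)$ let
\[
F_a(\Theta)=\chi_{B\eta_a}\Big\{\sum_{l=1}^kr_a(\theta^l)-c_a\Big\},\qquad
\lambda_a(\Theta)=3B\eta_a+F_a(\Theta)\in[B\eta_a,5B\eta_a].
\]
The transition kernel $T_c$ consists of two steps.
\begin{enumerate}
\item Draw a Poisson process $\mathcal S$ of items with intensity
$\lambda_a(\Theta)\nu(da)$.
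\item Draw a new $\Theta$ from the density proportional to
$\prod_l\varphi(\theta^l)\prod_{a\in\mathcal S}\lambda_a(\Theta)$.
\end{enumerate}
The likelihood of $\mathcal S$ is proportional to
$\exp(-\int F_a\,d\nu)\prod_{a\in\mathcal S}\lambda_a$. Hence $T_c$ is a
two-block Gibbs sampler with stationary density
\[
\Pi_c(\Theta)\propto\prod_l\varphi(\theta^l)\,
\exp\Big\{\int F_a(\Theta)\,\nu(da)\Big\}.
\]
Step 1 does not need all the items. A \emph{reservoir} is a Poisson process with
intensity $5B\eta_a\nu(da)$. This intensity depends on neither the data nor
$\Theta$, so a reservoir can be filled on-line. Keeping each of its items with
probability $\lambda_a(\Theta)/(5B\eta_a)$ performs step 1 exactly. Each
transition uses a new reservoir.

\subsection{Choice of $B$ and $c_a$}
The sum in $F_a$ fluctuates on the scale $\sqrt k\,\eta_a$, but its mean is
unknown and can be as large as $k\eta_a$. We estimate the mean from an ensemble
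of half the size. Rounding up, assume that $L$ is a power of two, and take
\[
B=\Lambda(\sqrt L+LH/\kappa),\qquad N=\lceil\Lambda^2\rceil .
\]
By \eqref{eq:range} and \eqref{eq:wH}, $H\le\kappa/\Lambda$. It follows that
\begin{equation}\label{eq:B}
(1+L/B)H\le2\kappa/\Lambda,\qquad Bw\lesssim\sqrt d\,\Delta+\Delta^2,\qquad
LwH/\kappa\lesssim\Delta^2.
\end{equation}
Algorithm \ref{al:1} collects the steps.

\begin{algorithm}
\caption{Forgetting SMCMC}\label{al:1}
\begin{algorithmic}
\STATE Open $N(1+\log_2L)$ empty reservoirs
\FOR{each epoch $j$}
\STATE Store $\vartheta_j$; put $\mathrm{Poisson}(5B\eta_{j,\alpha})$ uniform
sign vectors $\alpha$ in each reservoir
\FOR{$i\in I_j$}
\STATE Update $\hat\theta_i$, $g_j$, and $G_j\alpha$ for the sign vectors of
this epoch
\STATE Put $\mathrm{Poisson}(5B\eta_i)$ copies of $Y_i$ in each reservoir;
discard $Y_i$
\ENDFOR
\ENDFOR
\STATE $c_a\leftarrow0$
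\FOR{$k=1,2,4,\ldots,L$}
\STATE Draw $\Theta\sim\varphi^{\otimes k}$ and apply $T_c$ $N$ times
\STATE $c_a\leftarrow2\sum_{l\le k}r_a(\theta^l)$ for the stored items $a$
\ENDFOR
\RETURN $\Theta$
\end{algorithmic}
\end{algorithm}

\section{Convergence results}
We first analyze the chain for fixed data and then compare $\tilde\pi$ with
$\pi_n$. We use the Hoeffding and Bernstein inequalities, nets, and the usual
norm bounds for subgaussian vectors and matrices as in \cite{Versh}, together
with two further facts.
\begin{itemize}
\item[(F1)] If $-\nabla^2\log q\succeq\kappa I/2$, then for every smooth density
$p$,
\[
\frac\kappa4\mathcal W_2^2(p,q)\le K(p,q)
\le\frac1\kappa\int\|\nabla\log(p/q)\|^2\,dp,
\]
where $\mathcal W_2$ is the Wasserstein distance. These are the Talagrand and
logarithmic Sobolev inequalities \cite{BGL,OV}.
\item[(F2)] Consider independent positive semidefinite matrices of dimension at
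most $n^2$ and norm at most $r$. If the mean of their sum has norm at most $s$,
then w.o.p.\ the sum has norm at most $C(s+r\Lambda^2)$ \cite{Tropp}.
\end{itemize}

\subsection{Convergence of the Markov chain}
Write $\partial_e$ for the derivative along a vector $e$, and $T\circ p$ for the
law obtained by applying the kernel $T$ to $p$.

\begin{lemma}\label{le:mix}
Suppose that $-\nabla^2f\succeq\kappa I$ and that there are positive
semidefinite matrices $Q_a$ with the following properties.
\begin{enumerate}
\item (Small items) Everywhere, $|r_a|\le\eta_a$,
$|\partial_er_a|^2\le\eta_a^2\,e^TQ_ae$ and
$|\partial_e^2r_a|\le\eta_a\,e^TQ_ae$.
\item (Weak interaction) $\int\eta_a\,d\nu\le w$,
$\int\eta_aQ_a\,d\nu\preceq HI$ and $(1+L/B)H\le\kappa/8$.
\end{enumerate}
Then for all $k\le L$, all centers $c$ and all $N\ge0$,
\[
K(T_c^N\circ\varphi^{\otimes k},\Pi_c)\le2^{-N}kwH/\kappa .
\]
\end{lemma}

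\begin{proof}
For $e=(e_1,\ldots,e_k)$ let $q_a(e)=\sum_le_l^TQ_ae_l$. The chain rule and the
Cauchy-Schwarz inequality give
\begin{equation}\label{eq:F}
|\partial_eF_a|^2\le\Big|\sum_l\partial_{e_l}r_a(\theta^l)\Big|^2
\le k\eta_a^2q_a(e),\qquad
|\partial_e^2F_a|\le(1+k/B)\eta_aq_a(e).
\end{equation}
The second bound shows that $-\nabla^2\log\Pi_c\succeq\kappa I/2$, so (F1)
applies to $\Pi_c$. The first gives $\|\nabla\int F_a\,d\nu\|^2\le kwH$, which
proves the claim for $N=0$.

Let $P_\Theta$ be the law of $\mathcal S$ in step 1. The divergence between
Poisson laws with means $\lambda$ and $\lambda'$ is at most
$(\lambda-\lambda')^2/\lambda'$. Hence, by \eqref{eq:F},
\[
K(P_\Theta,P_{\Theta'})
\le\int\frac{\{F_a(\Theta)-F_a(\Theta')\}^2}{B\eta_a}\,d\nu
\le\frac{kH}B\|\Theta-\Theta'\|^2\le\frac\kappa8\|\Theta-\Theta'\|^2 .
\]
Couple $\Theta\sim p$ and $\Theta'\sim\Pi_c$ optimally. Since $K$ is jointly
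convex and step 2 cannot increase it,
\[
K(T_c\circ p,\Pi_c)\le\frac\kappa8\mathcal W_2^2(p,\Pi_c)
\le\frac12K(p,\Pi_c).\qedhere
\]
\end{proof}

The members of the ensemble interact through $\mathcal S$. The next lemma shows
that they are nevertheless nearly independent given the data.

\begin{lemma}\label{le:double}
Under the conditions of Lemma \ref{le:mix}, the output of Algorithm \ref{al:1}
satisfies
\[
\TV\{\mathrm{Law}(\Theta),\tilde\pi^{\otimes L}\}
\le(1+\log_2L)\sqrt{LwH/\kappa}\,\big\{2^{-N/2}+e^{-B^2/(12L)}\big\}.
\]
Moreover, $K(\varphi^{\otimes L},\tilde\pi^{\otimes L})\le LwH/\kappa$.
\end{lemma}

\begin{proof}
For $k=1$ and $c=0$ we have $F_a=r_a$ and $\Pi_c=\tilde\pi$. Lemma \ref{le:mix}
then covers the first level, and with $N=0$ it gives the last statement.

Let $k\ge2$, and suppose first that $c$ is computed from an exact draw from
$\tilde\pi^{\otimes k/2}$. Let $\Theta\sim\tilde\pi^{\otimes k}$ be independent
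of it, and let $E_a$ be the event $|\sum_lr_a(\theta^l)-c_a|>B\eta_a$. The
difference has mean zero, so Hoeffding's inequality gives
$P(E_a)\le2e^{-B^2/(6k)}$. Outside $E_a$, the gradients of $F_a$ and
$\sum_lr_a(\theta^l)$ agree. By \eqref{eq:F} and the Cauchy-Schwarz inequality,
\[
\|\nabla\log(\tilde\pi^{\otimes k}/\Pi_c)\|^2\le kH\int\eta_a1_{E_a}\,d\nu .
\]
Thus (F1) yields
$E\,K(\tilde\pi^{\otimes k},\Pi_c)\le2e^{-B^2/(6k)}kwH/\kappa$. By Pinsker's
inequality and Lemma \ref{le:mix}, level $k$ then has error at most
$\sqrt{kwH/\kappa}\,\{2^{-N/2}+e^{-B^2/(12k)}\}$. Replacing the exact draw by
the output of level $k/2$ adds at most the error of that level. Summing over
levels completes the proof.
\end{proof}

\subsection{Convergence of forgetting SMCMC}

\begin{lemma}\label{le:good}
Under the conditions of Section \ref{se:not}, the following hold w.o.p.: the
conditions of Lemma \ref{le:mix} are satisfied, and $K(\pi_n,\tilde\pi)$ is
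negligible.
\end{lemma}

\begin{proof}
The anchor $\vartheta_j$ is independent of epoch $j$. Given $\vartheta_j$,
Bernstein's inequality and a net show that $G_j$ is within $C\sqrt{t_jd}$ of its
mean w.o.p. That mean has norm at most $C_0t_j\|\vartheta_j-\theta_0\|$.
Together with conditions 1 and 3 this gives, w.o.p.\ for all $j$ and $i\in I_j$,
\[
\|G_j\|\le\gamma_j,\quad\|\bar\theta-\vartheta_j\|\le\frac{\delta_j}\Lambda,\quad
|x_i\cdot(\bar\theta-\vartheta_j)|\le\delta_j,\quad\|x_i\|^2\le Cd,\quad
\Big\|\sum_{i'\in I_j}x_{i'}x_{i'}^T\Big\|\le Ct_j .
\]
By condition 4 and Markov's inequality we may also assume that
$\pi_n(\mathcal G^c)$ is negligible, where
$\mathcal G=\{\theta:\|u\|\le\tau/\Lambda,\ \max_i|x_i\cdot u|\le\tau\}$.

In $r_i$, the argument of $R_i$ stays within $3\delta_j$ of
$x_i\cdot\vartheta_j$. There $|R_i'|\le C\delta_j^2$ and
$|R_i''|\le C\delta_j\le C\delta_j^2/\tau$. Differentiating $r_i$ and
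$r_{j,\alpha}$ and using $\tau\le\delta_j$ verifies the small items condition
with
\[
Q_i=\tau^{-2}x_ix_i^T,\qquad
Q_{j,\alpha}=\tau^{-2}(\gamma_j^{-2}G_j\alpha\alpha^TG_j+\alpha\alpha^T).
\]
The average of $\alpha\alpha^T$ is $I$, and $t_j\delta_j^2=2\Gamma^2d$. Each
epoch therefore contributes at most $C\Gamma^2d\tau$ to $\int\eta_a\,d\nu$ and
at most $C\Gamma^2d/\tau$ to $\|\int\eta_aQ_a\,d\nu\|$. With \eqref{eq:B}, this
verifies weak interaction.

It remains to bound $\int\|\nabla\log(\pi_n/\tilde\pi)\|^2d\pi_n$ and apply
(F1). Let $\theta\in\mathcal G$. No $r_i$ is clipped at $\theta$. The two linear
forms in $\alpha$ that appear in $r_{j,\alpha}$ have coefficient vectors of norm
at most $\tau/\Lambda$ and $2\delta_j/\Lambda$. By Hoeffding's inequality they
are clipped for a negligible fraction of the $\alpha$. So the integrand is
negligible on $\mathcal G$. Everywhere it is at most $n^C(1+\|\theta\|^2)$. The
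likelihood is at most one, and at least $\exp(-n^C)$ on the unit ball, so
\begin{equation}\label{eq:crude}
\pi_n\le\exp(n^C)\,N(0,I).
\end{equation}
This implies $\int\|\theta\|^4d\pi_n\le n^C$. By the Cauchy-Schwarz inequality
the integral over $\mathcal G^c$ is negligible as well.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:range} and the four conditions of Section \ref{se:not}.
\begin{enumerate}
\item Algorithm \ref{al:1} can be implemented as a one-pass sampler with
$\lesssim d+d^{3/2}\Delta+d\Delta^2$ bits and negligible error.
\item Drawing $\Theta\sim\varphi^{\otimes L}$ takes $\lesssim d$ bits and has
error $\lesssim\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In exact arithmetic, the error bounds follow from Lemmas \ref{le:double} and
\ref{le:good}, from \eqref{eq:B}, and from
$K(\pi_n^{\otimes L},\tilde\pi^{\otimes L})=LK(\pi_n,\tilde\pi)$.

The number of stored items is Poisson with mean at most $C\Lambda^3Bw$. W.o.p.\
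it is at most $C\Lambda^3(1+Bw)\lesssim1+\sqrt d\Delta+\Delta^2$, and every
stored number is at most $n^C$ in absolute value. The algorithm gives up if
either bound fails. Rounding to multiples of $e^{-\Lambda^3}$ then takes
$C\Lambda^3d$ bits per item, which gives the stated memory.

Rounding changes $f$ and each $\log\lambda_a$ by a negligible amount whenever
the current and the half-size ensembles have norm at most $n^C$. With or without
rounding, the density in step 2 is a Gaussian with polynomially bounded mean and
covariance, reweighted by a factor between $1$ and $5^{|\mathcal S|}$. All
ensembles therefore have polynomially bounded norm w.o.p. So the two versions of
the algorithm can be coupled, step by step, to agree w.o.p.
\end{proof}

Step 2 is computationally tractable. By \eqref{eq:F},
$|\partial_e^2\log\lambda_a|\le B^{-1}(1+2L/B)q_a(e)$. Since
$\|Q_a\|\le Cn/\Gamma^2$, (F2) bounds the sum of the $Q_a$ over a reservoir by
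$C(BH+n)$ w.o.p. The Hessian of $\sum_{a\in\mathcal S}\log\lambda_a$ thus has
norm at most $Cn/\Lambda$. Step 2 is therefore a draw from a strongly
log-concave density with bounded condition number.

\subsection{Verification for probit regression}
From now on $x_i\sim N(0,I)$, $y_i\in\{-1,1\}$ and
$\ell(y,s)=\psi(ys)$ with $\psi=\log\Phi$. Let $z_i=y_ix_i$. It is classical
that $-1<\psi''<0$ and $\psi'''>0$ \cite{Sampford}. The derivatives $\psi'''(s)$
and $\psi''''(s)$ are bounded, because they are cumulants of the strongly
log-concave law of $N(s,1)$ conditioned to be positive.

\begin{lemma}\label{le:probit}
Probit regression satisfies the conditions of Section \ref{se:not}. For
$\theta\sim\pi_n$, w.o.p.,
\[
\|\theta-\theta_0\|\le C\sqrt{d/n},\qquad
\max_i|x_i\cdot(\theta-\theta_0)|\le C\Lambda\sqrt{d/n}.
\]
\end{lemma}

\begin{proof}
Condition 1 is immediate. For condition 2 take
$\cI(\theta)=-E_\theta\{\psi''(z\cdot\theta)xx^T\}$. The Lipschitz bound follows
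from $|\Phi(x\cdot\theta)-\Phi(x\cdot\theta_0)|\le|x\cdot(\theta-\theta_0)|$.
The lower bound follows by restricting the expectation to $|x\cdot\theta|\le10$.

Gaussian integration by parts gives
$Ez=\psi'(0)\theta_0/\sqrt{1+\|\theta_0\|^2}$. This maps the unit ball onto a
ball and has a Lipschitz inverse. Define $\hat\theta_t$ by projecting the
running mean of the $z_i$ onto that ball and inverting, with rounding as above.
Then $\|\hat\theta_t-\theta_0\|\le C\sqrt{d/t}$ w.o.p. Replacing $z_i$ by an
independent copy makes $\hat\theta_n$ independent of $x_i$, and w.o.p.\ moves it
by at most $C\sqrt d/n$. This proves condition 3.

Since $\psi''$ is negative and increasing, for any $\theta$ and unit $e$,
\[
-\partial_e^2\log\pi_n(\theta)\ge\tfrac14|\psi''(0)|\,
\#\{i:z_i\cdot\theta\le0,\ |z_i\cdot e|\ge1/2\}.
\]
Each event on the right has probability at least $\Phi(-2)/2$. Indeed,
$P(|x\cdot e|\ge1/2,\,|x\cdot\theta_0|\le2)\ge1/2$, and for such $x$ either sign
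of $y$ has probability at least $\Phi(-2)$. These events form a class of VC
dimension at most $Cd$. Hence w.o.p.\ $-\nabla^2\log\pi_n\succeq cnI$
everywhere. Bernstein's inequality and a net give
$\|\nabla\log\pi_n(\theta_0)\|\le C\sqrt{nd}$ w.o.p. So the mode is within
$C\sqrt{d/n}$ of $\theta_0$, and by strong log-concavity so is $\theta$, w.o.p.

The same holds for the posterior $\pi_{-i}$ that omits $Y_i$. A draw from
$\pi_{-i}$ is independent of $x_i$. Therefore the set
$D_i=\{\theta:|x_i\cdot(\theta-\theta_0)|>\Lambda\|\theta-\theta_0\|\}$ has
$E\pi_{-i}(D_i)\le2e^{-\Lambda^2/2}$. For the same reason, w.o.p.\ $\pi_{-i}$
gives mass at least $1/2$ to $\{|x_i\cdot\theta|\le\Lambda/2\}$. In that case
\[
\pi_n(D_i)\le\frac{\pi_{-i}(D_i)}{\int\Phi(z_i\cdot\theta)\,d\pi_{-i}}
\le e^{\Lambda^2/4}\pi_{-i}(D_i).
\]
This proves the second bound, and with it condition 4.
\end{proof}

\section{Optimal memory for probit regression}
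Let $m^*$ be the fewest bits used by a one-pass sampler with error at most
$\epsilon$.

\begin{theorem}\label{thm:main}
Consider probit regression with $N(0,I)$ covariates, assume \eqref{eq:range},
and let $\Delta=d\sqrt{L/n}$.
\begin{enumerate}
\item (Fine accuracy) If
$n^{-C_0}\le\epsilon\le\min\{1/2,\Delta\Lambda^{-C_*}\}$, then $m^*$ is within a
factor $\Lambda^C$ of
\[
\min\{nd,\ d+d^{3/2}\Delta+d\Delta^2\}.
\]
\item (Coarse accuracy) If $\Delta\Lambda^{C_*}\le\epsilon\le1/2$, then
$d\le m^*\le d\Lambda^C$.
\end{enumerate}
\end{theorem}

To prove the lower bounds we cut the stream at a time $t$. We then construct
statistics that are small whenever $M_t$ is short, but large for exact posterior
draws.

\subsection{Cutting the stream}
Let $X$ be the $t\times d$ matrix with rows $x_1,\ldots,x_t$, and let
$D=9(t+d)$, so that $\|X\|^2\le D$ w.o.p. We give $\theta_0$ a component about
which the first $t$ observations say nothing.

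\begin{lemma}\label{le:split}
For $p\ge D$ there is a joint law of $(\mu,\xi,Y^{(n)})$ with these properties.
\begin{enumerate}
\item $X$ is standard Gaussian, and $\xi\sim N\{0,I/(p+D)\}$ is independent of
$(\mu,Y^{(t)})$.
\item Given $X$ with $\|X\|^2\le D$, $\mu\sim N[0,DI/\{p(p+D)\}]$.
\item Given $(\mu,\xi,Y^{(t)})$, the later observations are i.i.d.\ from
$P_{[\mu]+\xi}$, where $[\mu]$ is a function of $\mu$ with at most
$\exp(C\Lambda^3d)$ values.
\item With $\theta_0=\mu+\xi$, the law of $(\theta_0,Y^{(n)})$ is at negligible
total variation distance from the model in which $\theta_0\sim N(0,I/p)$ and the
data are i.i.d.\ from $P_{\theta_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the model in 4. As in \cite{AC}, write $y_1,\ldots,y_t$ as the signs
of $\tilde y=X\theta_0+N(0,I)$. Given $(X,\tilde y)$, $\theta_0$ is Gaussian
with covariance $(pI+X^TX)^{-1}$. If $\|X\|^2\le D$, this covariance dominates
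$I/(p+D)$. Then $\theta_0$ can be generated as $\mu+\xi$, with $\mu$
conditionally Gaussian and $\xi$ as in 1. If $\|X\|^2>D$, set $\mu=0$. Property
2 follows from characteristic functions, since $\theta_0\sim N(0,I/p)$ given
$X$. Let $[\mu]$ be $\mu$ rounded to multiples of $e^{-\Lambda^3}$ if
$\|\mu\|\le1$, and zero otherwise. Using $[\mu]$ for the later observations
changes their law negligibly.
\end{proof}

Run a sampler with $m$ bits on these data. Let the \emph{label} $\sK$ consist of
$M_t$, $y_1,\ldots,y_t$, $[\mu]$ and possibly further statistics of $Y^{(t)}$.
Suppose that it takes at most $e^{m'}$ values, where $m'\ge t+d$. Call
$\sF=(\xi,Y_{t+1},\ldots,Y_n,\Theta)$ the \emph{future}.

As in Gaussian decoupling \cite{dlPG}, let $X'$ be a copy of $X$ independent of
everything else, and let $X^\pm=(X\pm X')/\sqrt2$, with rows $x_i^\pm$. These
are two independent standard Gaussian matrices. Define
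\[
v=\xi/\|\xi\|,\qquad V(v)=vv^T-I/d,\qquad h_i=(x_i^-)^TV(v)x_i^-,\qquad
\omega=\sum_{i\le t}y_ih_ix_i^+ .
\]
The memory constraint enters through one fact. Given $X^+$, $X^-$ and $\sK=\sk$,
the future has a law $\bbQ_\sk$ that depends only on $\sk$, and under this law
$v$ is uniform on the sphere.

\subsection{Consequences of a short memory}
For uniform $v$ and symmetric $A$, the fourth moments of $v$ give
\begin{equation}\label{eq:sphere}
E\langle V(v),A\rangle^2\le2\|A\|_F^2/d^2 .
\end{equation}
Also $\|V(v)\|_F\le1$. Apply (F2) to the operators $V(v_j)\otimes V(v_j)$. For
at most $d^2$ independent uniform vectors $v_j$, it shows that w.o.p.
\begin{equation}\label{eq:gram}
\Big\|\sum_j\beta_jV(v_j)\Big\|_F^2\le C\Lambda^2\sum_j\beta_j^2
\quad\text{for all }\beta.
\end{equation}
We also use the tail bound for Gaussian quadratic forms
\cite[Example 2.12]{BLM}. For symmetric matrices $A_i$ of trace zero and $r>0$,
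with probability at least $1-e^{-r}$,
\begin{equation}\label{eq:chaos}
\sum_i(x_i^-)^TA_ix_i^-
\le2\Big(r\sum_i\|A_i\|_F^2\Big)^{1/2}+2r\max_i\|A_i\|.
\end{equation}

\begin{lemma}\label{le:A}
Let $t\le d$ and $\rho=\Lambda^3\sqrt d$. Let $S=\sum_{i\le t}s_ih_i$, where the
$s_i\in[-2,2]$ are functions of $(X^+,\sK,\sF)$. Then
\[
ES\le Cm'/d,\qquad E(|S|-\rho)_+\le Cm'/d .
\]
\end{lemma}

\begin{proof}
Condition on $X^+$. For fixed $\sk$, the $\bbQ_\sk$-mean of $S$ is a quadratic
form as in \eqref{eq:chaos}, with $A_i=E_{\bbQ_\sk}\{s_iV(v)\}$. By
\eqref{eq:sphere} and duality, $\|A_i\|\le\|A_i\|_F\le C/d$. A union bound over
labels gives
\[
ES\le E\max_\sk E_{\bbQ_\sk}S\le C(\sqrt{tm'}+m')/d\le Cm'/d.
\]

For the second bound let $J=\lceil d^{3/2}\rceil$. Draw independent copies
$\xi_1,\ldots,\xi_J$ of $\xi$, with directions $v_j$. For every $\sk$, complete
each $\xi_j$ to a draw from $\bbQ_\sk$, independently of $X^\pm$. Let
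$S_{\sk j}$ be the corresponding value of $S$. By Jensen's inequality,
\begin{equation}\label{eq:copies}
E(|S|-\rho)_+\le J^{-1}E\max_\sk\sum_j(|S_{\sk j}|-\rho)_+ .
\end{equation}
W.o.p.\ the $v_j$ satisfy \eqref{eq:gram} and, by (F2),
$\|\sum_jv_jv_j^T\|\le C\sqrt d$. The complementary event contributes a
negligible amount, because $|S|\le2\|X^-\|_F^2$.

Fix such draws, and take $\beta\in\{0,\pm1\}^J$ with $q\ge1$ nonzero entries.
Then $\sum_j\beta_jS_{\sk j}$ is a quadratic form as in \eqref{eq:chaos}, with
$\|A_i\|_F^2\le C\Lambda^2q$ and $\|A_i\|\le C\sqrt d$. There are at most
$(2J)^q$ such $\beta$. Apply \eqref{eq:chaos} with $r=r_0+m'+q\log(4J)$. With
probability at least $1-e^{-r_0}$, for all $\sk$ and $\beta$,
\[
\sum_j\beta_jS_{\sk j}\le C\Lambda\sqrt{dqr}+C\sqrt d\,r
\le C\sqrt d\,(\Lambda^2q+m'+r_0)\le\rho q+C\sqrt d\,(m'+r_0).
\]
The sum in \eqref{eq:copies} is the maximum over $\beta$ of
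$\sum_j\beta_jS_{\sk j}-\rho q$. It is therefore at most $C\sqrt d\,(m'+r_0)$.
Integrating over $r_0$ and dividing by $J$ completes the proof.
\end{proof}

Exchanging the roles of $X^+$ and $X^-$ gives a second constraint.

\begin{lemma}\label{le:B}
Let $t\le d^2$, and let $\hat u$ be a function of $(\sK,\sF)$ with
$\|\hat u\|\le1$. Then $E|\hat u\cdot\omega|\le C\Lambda\sqrt{m'}$.
\end{lemma}

\begin{proof}
Condition on $X^-$, and let $h=(h_1,\ldots,h_t)$. Since $V(v)$ has trace zero,
\[
\beta\cdot h=\Big\langle V(v),\
\sum_i\beta_i\|x_i^-\|^2\,V(x_i^-/\|x_i^-\|)\Big\rangle .
\]
By \eqref{eq:sphere} and \eqref{eq:gram}, w.o.p.\
$E_v(hh^T)\preceq C\Lambda^2I$. The complementary event contributes a negligible
amount, because $E\|\omega\|^2\le n^C$. For fixed $\sk$, the map
$X^+\mapsto E_{\bbQ_\sk}|\hat u\cdot\omega|$ is a seminorm. It is bounded by
$(E_v\|\omega\|^2)^{1/2}\le C\Lambda\|X^+\|_F$, so it is $C\Lambda$-Lipschitz.
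Its mean over $X^+$ is at most $E_v\|h\|\le C\Lambda\sqrt t$. By Gaussian
concentration, its maximum over $e^{m'}$ labels has mean at most
$C\Lambda(\sqrt t+\sqrt{m'})$.
\end{proof}

\subsection{What exact draws reveal}
Consider a second experiment in which $\Theta$ is drawn exactly from
$\pi_n^{\otimes L}$. In both experiments $\Theta$ is independent of
$(\mu,\xi,X')$ given the data, and $\|\theta_0\|\le1$ w.o.p. So if the sampler
has error at most $\epsilon$, the two laws of $(\mu,\xi,X',Y^{(n)},\Theta)$
differ in total variation by at most $\epsilon$ plus a negligible amount.

Let $\pi_{>t}$ be the posterior based on $Y_{t+1},\ldots,Y_n$ alone. The vector
\[
U=-\frac1L\sum_l\nabla\log\pi_{>t}(\theta^l)
\]
is a function of the future. It equals $\bar g-\zeta$, where
\[
\bar g=\frac1L\sum_l\sum_{i\le t}\psi'(z_i\cdot\theta^l)z_i,\qquad
\zeta=\frac1L\sum_l\nabla\log\pi_n(\theta^l).
\]
For exact draws, $\zeta$ has mean zero given the data. It is also subgaussian,
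by a known argument (see \cite{AltChewi}). W.o.p.\
$\nabla^2\log\pi_n\succeq-CnI$, so that
$\pi_n(\theta+e)\ge\pi_n(\theta)\exp\{e\cdot\nabla\log\pi_n(\theta)-Cn\|e\|^2\}$.
Integrating over $\theta$ and using $n/L=d^2/\Delta^2$ gives
\begin{equation}\label{eq:zeta}
E(\exp(e\cdot\zeta)\,|\,\mu,\xi,X',Y^{(n)})\le\exp(Cd^2\|e\|^2/\Delta^2)
\quad\text{for all }e.
\end{equation}
Thus $U$ is the score of the first $t$ observations, seen through noise of size
$d/\Delta$ in each direction.

\begin{lemma}[Small ensembles]\label{le:small}
Suppose that $\Lambda^{15}/\sqrt d\le\Delta\le\Lambda^{-4}\sqrt d$ and
$\epsilon\le\min\{1/2,\Delta\Lambda^{-14}\}$. Then
$m^*\ge c\Lambda^{-10}d^{3/2}\Delta$.
\end{lemma}

\begin{proof}
Take $t=\lfloor d/\Lambda^8\rfloor$, $p=D$ and $m'=m+C\Lambda^3d$. With
$b=\Lambda^2d^{3/2}/\Delta$, let
\[
S=\sum_{i\le t}y_i\,\chi(x_i^+\cdot U/b)\,h_i .
\]
We first study $S$ under exact draws. By Lemma \ref{le:probit}, \eqref{eq:zeta}
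and standard Gaussian bounds, the following hold w.o.p.\ for all $i\le t$ and
$l\le L$:
\begin{gather*}
\|X^\pm\|\le C\sqrt d,\qquad
\|X^\pm X^T-dI/\sqrt2\|\le C\sqrt{td},\qquad\|X\mu\|^2\le t,\\
|h_i|\le\Lambda^2,\qquad|\psi'(z_i\cdot\theta^l)|\le C\Lambda,\qquad
|x_i^+\cdot\zeta|\le b/2 .
\end{gather*}
The bound on $X\mu$ uses property 2 of Lemma \ref{le:split}.

\emph{Removing the clipping.} We have
$|\chi_b(x_i^+\cdot U)-x_i^+\cdot U|\le(|x_i^+\cdot\bar g|-b/2)_+
\le(x_i^+\cdot\bar g)^2/b$ and $\|X^+\bar g\|\le C\Lambda d\sqrt t$. Hence
\[
|bS-\omega\cdot U|\le C\Lambda^4td^2/b=o(td).
\]

\emph{The main term.} In $\omega\cdot\bar g$, replacing $X^+X^T$ by $dI/\sqrt2$
costs at most $C\Lambda^3t\sqrt{td}=o(td)$. Replacing each $\theta^l$ by
$\theta_0$ then costs at most $C\Lambda^3td\sqrt{d/n}=o(td)$. Write
$\xi=\gamma/\sqrt{2D}$ with $\gamma\sim N(0,I)$, and let
$\tilde h_i=\{(x_i^-\cdot\gamma)^2-\|x_i^-\|^2\}/d$. W.o.p.\
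$|h_i-\tilde h_i|\le C\Lambda^3/\sqrt d$. It follows that
\[
\omega\cdot\bar g=\frac d{\sqrt2}\Sigma+o(td),\qquad
\Sigma=\sum_{i\le t}\tilde h_i\,\psi'(z_i\cdot\mu+z_i\cdot\xi).
\]
Condition on $(\mu,X',Y^{(t)})$, of which $\gamma$ is independent. Two Gaussian
integrations by parts give
\[
E_\gamma\Sigma=\sum_{i\le t}\frac{(x_i^-\cdot x_i)^2}{2Dd}\,
E_\gamma\psi'''(z_i\cdot\mu+z_i\cdot\xi)\ge ct .
\]
The inequality holds because $\psi'''$ is positive and continuous,
$x_i^-\cdot x_i\ge d/2$, each $z_i\cdot\xi$ has variance at most one, and
$|z_i\cdot\mu|\le2$ for at least half of the indices. The Gaussian Poincar\'e
inequality, with $\|X\|^2,\|X^-\|^2\le Cd$, gives
\[
\mathrm{var}_\gamma\Sigma
\le C\sum_{i\le t}E_\gamma\Big\{\frac{(x_i^-\cdot\gamma)^2}d
\psi'(z_i\cdot\theta_0)^2+\tilde h_i^2\Big\}
\le C(t+\|X\mu\|^2)\le Ct .
\]
By Chebyshev's inequality, outside probability $C/t$,
\[
S\ge s_0-Z,\qquad\text{where }s_0=c\Lambda^{-10}\sqrt d\,\Delta,\quad
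Z=\omega\cdot\zeta/b .
\]
Here $EZ=0$ and $EZ^2\le n^C$. Since $\|\omega\|\le C\Lambda^2\sqrt{td}$ w.o.p.,
\eqref{eq:zeta} shows that $|Z|\le\rho$ w.o.p.

\emph{Comparison with the sampler.} Suppose that $s_0\ge4\rho$. Then
$S-\rho\ge s_0/2$ with probability $1-o(1)$ under exact draws, and hence with
probability at least $1/3$ under the sampler. Lemma \ref{le:A} gives
$s_0\le Cm'/d$.

Suppose instead that $s_0<4\rho$, and let $\tilde S$ be $S$ truncated to
$[-5\rho,5\rho]$. Under exact draws, $E\tilde S\ge s_0-C\rho/t$. Under the
sampler, therefore,
\[
E\tilde S\ge s_0-C\rho(\epsilon+1/t)\ge s_0/2,
\]
because $s_0/\rho=c\Delta\Lambda^{-13}$. Since $\tilde S\le S+(|S|-\rho)_+$,
Lemma \ref{le:A} again gives $s_0\le Cm'/d$.

In both cases $m+C\Lambda^3d\ge cds_0$. As $s_0\ge c\Lambda^5$, the lemma
follows.
\end{proof}

For larger ensembles the noise in $U$ is small enough to expose the quadratic
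part of the score of many more than $d$ observations.

\begin{lemma}[Large ensembles]\label{le:large}
Suppose that $\Delta\ge\Lambda^{13}\sqrt d$ and $\epsilon\le1/2$. Then
$m^*\ge c\Lambda^{-20}d\min\{n,\Delta^2\}$.
\end{lemma}

\begin{proof}
Take $t=\lfloor\Lambda^{-18}\min\{n,\Delta^2\}\rfloor$. Since $L\le n$, we have
$\Lambda^7d\le t\le\Lambda^{-18}d^2$. Let $p=\Lambda^8t$, $\sigma^2=d/p$ and
$z_+=\sum_{i\le t}z_i$. Add $z_+$ and $X^TX$ to the label, with entries
truncated at $n^2$ and rounded to multiples of $e^{-\Lambda^3}$. We may take
$m'=m+C\Lambda^3d^2$. Using these rounded values, define
\[
\tilde U=U-\frac1L\sum_l\Big\{\psi'(0)z_++\psi''(0)X^TX\theta^l
+\tfrac12\psi'''(0)\|\theta^l\|^2z_+\Big\},\qquad
\hat u=\tilde U/\|\tilde U\|,
\]
with $\hat u=0$ if $\tilde U=0$. Also let
\[
\cT(\theta)=\sum_{i\le t}\{(z_i\cdot\theta)^2-\|\theta\|^2\}z_i,\qquad
\varrho=\sigma^2\sqrt{td}=\Lambda^{-8}d^{3/2}/\sqrt t .
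\]
We show that under exact draws both $\tilde U$ and the $X'$-average of $\omega$
are nearly parallel to $\cT(\theta_0)$.

By Lemmas \ref{le:probit} and \ref{le:split}, w.o.p.\ $\|X\|\le C\sqrt t$,
$\|z_+\|\le C(\sqrt{td}+t\sigma)\le C\sqrt{td}$, and every
$\theta\in\{\theta_0,\xi,\theta^1,\ldots,\theta^L\}$ satisfies
\begin{equation}\label{eq:near}
\sigma/2\le\|\theta\|\le2\sigma,\qquad
\|\theta-\theta_0\|\le C\Lambda^{-4}\sigma,\qquad
\max_{i\le t}|z_i\cdot\theta|\le\sigma\Lambda/2 .
\end{equation}

\emph{Size of $\cT(\theta_0)$.} In the model of Lemma \ref{le:split}(4),
condition on $\theta_0$ and all the $z_i\cdot\theta_0$. The components of the
$z_i$ orthogonal to $\theta_0$ are then independent standard Gaussian vectors.
So the orthogonal component of $\cT(\theta_0)$ is an isotropic Gaussian vector
in dimension $d-1$. Its coordinates have variance
$\sum_i\{(x_i\cdot\theta_0)^2-\|\theta_0\|^2\}^2$, which is at least
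$ct\sigma^4$ w.o.p. Hence $\|\cT(\theta_0)\|\ge c\varrho$ w.o.p.

\emph{Stability of $\cT$.} We claim that w.o.p.
\begin{equation}\label{eq:unif}
\sup_{\|e\|\le4}\Big\|\sum_{i\le t}\chi_\Lambda(z_i\cdot e)z_iz_i^T\Big\|
\le C\Lambda^2\sqrt{td}.
\end{equation}
Given $\theta_0$, the density of $z_i$ relative to $N(0,I)$ is
$2\Phi(z\cdot\theta_0)=1+O(|z\cdot\theta_0|)$. Since $\chi$ is odd, the mean of
the sum has norm at most $Ct\sigma\le C\sqrt{td}$. For a fixed $e$ and unit
$e'$, the variables $\chi_\Lambda(z_i\cdot e)(z_i\cdot e')^2$ have
subexponential norm at most $C\Lambda$. Take an $n^{-2}$-net for $e$ and a
$1/4$-net for $e'$, with $\exp(Cd\Lambda)$ pairs in all. Bernstein's inequality
then bounds the deviation by $C\Lambda(\sqrt{td\Lambda}+d\Lambda)$, which proves
\eqref{eq:unif}. Now
\[
\cT(\theta)-\cT(\theta_0)
=\sum_{i\le t}\{z_i\cdot(\theta+\theta_0)\}z_iz_i^T(\theta-\theta_0)
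-(\|\theta\|^2-\|\theta_0\|^2)z_+ .
\]
For each $\theta$ in \eqref{eq:near}, we apply \eqref{eq:unif} with
$e=(\theta+\theta_0)/\sigma$ and obtain
$\|\cT(\theta)-\cT(\theta_0)\|\le C\Lambda^{-2}\varrho$.

\emph{The vector $\tilde U$.} Expand $\psi'$ to second order at zero. The
remainder contributes at most
$C\|X\|\sqrt t\,(\sigma\Lambda)^3\le C\varrho/\Lambda$ to $\bar g$. By
\eqref{eq:zeta} and a net, w.o.p.\
$\|\zeta\|\le Cd^{3/2}/\Delta\le C\varrho/\Lambda$. Rounding errors are
negligible. Thus
\begin{equation}\label{eq:Ut}
\tilde U=\tfrac12\psi'''(0)\cT(\theta_0)+o(\varrho).
\end{equation}

\emph{The vector $\omega$.} Let $\bar\omega$ be the average of $\omega$ over
$X'$. Expanding $x_i^\pm=(x_i\pm x_i')/\sqrt2$ and using $\mathrm{tr}\,V(v)=0$
gives
\[
2^{3/2}\bar\omega=\cT(v)+\sum_{i\le t}(1-\|z_i\|^2/d)z_i-2V(v)z_+ .
\]
W.o.p.\ $|1-\|z_i\|^2/d|\le C\Lambda/\sqrt d$, and, since $v$ is independent of
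$z_+$, $\|V(v)z_+\|\le C\Lambda\|z_+\|/\sqrt d$. The last two terms thus have
norm at most $C\Lambda t/\sqrt d=o(\sqrt{td})$. As
$\|\xi\|^2\cT(v)=\cT(\xi)$, we get
\begin{equation}\label{eq:om}
2^{3/2}\|\xi\|^2\bar\omega=\cT(\theta_0)+o(\varrho).
\end{equation}

By \eqref{eq:Ut}, \eqref{eq:om} and $\psi'''(0)>0$, we have
$\hat u\cdot\bar\omega\ge c\sqrt{td}$ w.o.p.\ under exact draws. The same event
has probability at least $1/3$ under the sampler. Jensen's inequality and Lemma
\ref{le:B} now give
\[
c\sqrt{td}\le E|\hat u\cdot\bar\omega|\le E|\hat u\cdot\omega|
\le C\Lambda\sqrt{m+C\Lambda^3d^2}.
\]
Since $t\ge\Lambda^7d$, this forces $m\ge ctd/\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:upper} and Lemma \ref{le:probit} give all the upper bounds
except $nd$. For that one, store the data rounded to multiples of
$e^{-\Lambda^3}$. This changes the log likelihood negligibly on
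$\{\|\theta\|\le n^C\}$. By \eqref{eq:crude}, both posteriors give the
complement negligible mass.

Next we show that $m^*\ge d$ whenever $\epsilon\le1/2$. Let
$\theta_0\sim N\{0,I/(9d)\}$ and $r=C\sqrt{d/n}=o(1)$. By Lemma \ref{le:probit},
the sampler has $\|\theta^1-\theta_0\|\le r$ with probability at least $1/3$.
Any fixed ball of radius $r$ contains $\theta_0$ with probability at most
$(Cr)^d$. Summing over the values of $M_n$ gives $1/3\le2^m(Cr)^d$, so $m\ge d$.

This proves part 2, and part 1 when $\Delta<\Lambda^{15}/\sqrt d$. Lemmas
\ref{le:small} and \ref{le:large} cover the remaining values of $\Delta$, except
$\Lambda^{-4}\sqrt d<\Delta<\Lambda^{13}\sqrt d$. In that range, keep only
$\lfloor n/(d\Lambda^8)\rfloor$ of the draws, which cannot increase the error.
Lemma \ref{le:small} then gives $m^*\ge c\Lambda^{-14}d^2$, as required.
\end{proof}

\section{Discussions}
In a basic non-conjugate model, a sequential sampler can discard almost all of
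its data and still draw from the posterior with negligible error, and Theorem
\ref{thm:main} says how far this can go. The saving is possible because a
posterior draw is itself random. The noise created by forgetting supplies part
of the randomness that the draw must contain anyway. Accordingly, the guarantee
concerns the law of the ensemble given the data, as in \cite{YD}. It does not
say that the stored items determine $\pi_n$.

The results have several limitations. The logarithmic factors are large, and no
claim is made about performance at practical sample sizes. The algorithm uses
the horizon $n$ and, through $\cI$, the law of the covariates. The workspace for
producing the final ensemble is not counted. The lower bound is proved only for
the probit link with Gaussian covariates, and only for $L\le n$. It remains open
to find the corresponding law when the parameter dimension grows with time, as
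in the mixture and Gaussian process examples of \cite{YD}.

\end{document}
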